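# Approximation of Joint Tails by Sparse Hüsler–Reiss Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion makes it possible to fit a Hüsler–Reiss distribution on any connected graph, and the fit can be checked by comparing fitted and empirical extremal correlations. Risk assessment, however, depends on the probability that at least one of many variables is extreme, and the true distribution need not be sparse. We determine how accurately a graph with $Kd$ edges on $d$ vertices can reproduce these probabilities for an arbitrary Hüsler–Reiss distribution. For events involving $s$ variables and $K$ up to a power of $d$, the best worst-case error on the logarithmic scale is of order $(\log s)/\sqrt K$. This order is exact for $s\le d^{1/\log K}$, and exact up to a factor $\log K$ for all $s$. Bivariate margins can thus be fitted with a bounded number of edges per vertex, whereas the joint tail requires $(\log d)^{2+o(1)}$. The upper bound is attained by a greedy sequence of matrix completions. The lower bound holds for all graphs and all parameter values.

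## 1 Introduction

Extreme observations are scarce, so models for the joint tail of many variables have to be parsimonious. Extremal graphical models (Engelke and Hitz, 2020) achieve this through conditional independence. Most applications use the Hüsler–Reiss family, whose parameter is a $d\times d$ variogram matrix $\Gamma$.

Hentschel et al. (2025) show how to fit this family on an arbitrary connected graph. The entries of $\Gamma$ on the edges are kept, and the others are filled in so that the precision matrix vanishes on the non-edges. They assess the resulting models by a validation likelihood and by plotting fitted against empirical extremal correlations. For their flight delay data a tree fails in this plot, while a graph with about a quarter of all possible edges does well.

Their consistency theory assumes that the graph is correct. In practice a sparse graph is often an approximation, and the model is used for events involving many more than two variables. This raises a question that does not seem to have been asked: *how many edges does it take to reproduce the joint tail of an arbitrary Hüsler–Reiss distribution?*

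Consider the events that at least one of at most $s$ variables exceeds its own high threshold. We measure the error of a model by the logarithm of the largest factor by which it misjudges the probability of such an event. Let $R(d,K,s)$ be the error of the best Hüsler–Reiss model with at most $Kd$ edges, for the least favorable $\Gamma$. We prove that, for large $d$, $2\le K\le d^{1/10}$ and $2\le s\le d$,

$$
\frac{c}{\sqrt K}\,\min\Big\{\log s,\ \frac{\log d}{\log K}\Big\}\ \le\ R(d,K,s)\ \le\ \frac{17\log s}{\sqrt K},
\tag{1}
$$

where $c>0$ is an absolute constant. Slightly more than $\log^2 d$ edges per vertex therefore suffice for every Hüsler–Reiss distribution, and the exponent $2$ cannot be lowered. With a bounded number of edges per vertex, all extremal correlations can be fitted closely, but some probabilities may have to be wrong by a power of $d$.

The proof has three parts. Section 3 gives a dimension-free inequality that converts relative errors in the variogram into errors in tail probabilities. Section 4 analyzes the procedure suggested by the diagnostic plot: start from the minimum spanning tree, add the worst-fitted pair, and complete again. Section 5 constructs more distributions with distinguishable joint tails than sparse models can represent. Consequences for model assessment are drawn in Section 6, and the proofs are in the supplementary material.

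The closest earlier work assumes that the precision matrix is a graph Laplacian, which is the positive dependence condition of Röttger et al. (2023). In that case Echave-Sustaeta Rodríguez et al. (2026) apply the sparsifier of Batson et al. (2012) and preserve the variogram up to relative error $\varepsilon$ with $O(d/\varepsilon^2)$ edges. They do not bound the resulting change of the extremal coefficient. Resistance sparsifiers reduce the number of edges to $d/\varepsilon$ times a power of $\log d$ (Dinitz et al., 2015; Chu et al., 2018; Lau et al., 2024).

Without positivity, the lemma of Johnson and Lindenstrauss (1984) gives $O(d\log d/\varepsilon^2)$ edges, since after projection to dimension $r$ every variable is an affine combination of $r+1$ fixed ones. Together with Section 3, this would yield $\log^3 d$ edges per vertex for the joint tail. We know of no earlier lower bound for the joint tail that applies to all graphs of a given size.

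## 2 Extremal graphical models

### 2.1 Hüsler–Reiss distributions

Let $V=\{1,\dots,d\}$ with $d\ge2$. Write $\overline{\mathcal D}_d$ for the set of matrices $\Gamma_{ij}=\operatorname{Var}(W_i-W_j)$ with positive off-diagonal entries, where $W$ is a centered Gaussian vector. Equivalently, $\Gamma_{ij}=\|p_i-p_j\|^2$ for distinct points $p_1,\dots,p_d$ of a Euclidean space. The subset $\mathcal D_d$ of conditionally negative definite matrices consists of those $\Gamma$ for which

$$
\Sigma(\Gamma)=\tfrac12\big(\Gamma_{id}+\Gamma_{jd}-\Gamma_{ij}\big)_{i,j<d}
$$

is positive definite.

For non-empty $A\subseteq V$, the exponent function of the corresponding Hüsler–Reiss margin is (Hüsler and Reiss, 1989; Kabluchko et al., 2009)

$$
\Lambda^c_A(z;\Gamma)=\mathbb E\max_{i\in A}\exp\big(W_i-\tfrac12\operatorname{Var}W_i-z_i\big),\qquad z\in\mathbb R^A .
\tag{2}
$$

If $X$ has standard exponential margins and lies in the domain of attraction of this distribution, then

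$$
\mathbb P(X_i>u+z_i\text{ for some }i\in A)\sim e^{-u}\Lambda_A^c(z;\Gamma),\qquad u\to\infty .
$$

The number $\vartheta_A(\Gamma)=\Lambda^c_A(\mathbf 0;\Gamma)\in[1,|A|]$ is the extremal coefficient of $A$. We omit the subscript when $A$ is the whole index set. The extremal correlations are

$$
\chi_{ij}(\Gamma)=2-\vartheta_{\{i,j\}}(\Gamma)=2-2\Phi\big(\sqrt{\Gamma_{ij}}/2\big).
$$

### 2.2 Precision matrices and completions

The precision matrix $\Theta$ of $\Gamma\in\mathcal D_d$ is the symmetric $d\times d$ matrix with zero row sums whose leading block is $\Sigma(\Gamma)^{-1}$. We call $\Gamma$ *Markov* to a graph $G=(V,E)$ if $\Theta_{ij}=0$ for all non-edges. This holds exactly when the distribution is an extremal graphical model on $G$. Edges are counted as unordered pairs.

We use the following result of Hentschel et al. (2025, Section 4). For every $\Gamma\in\mathcal D_d$ and every connected graph $G$, there is a unique $\Gamma^G\in\mathcal D_d$ that is Markov to $G$ and agrees with $\Gamma$ on the edges of $G$. It is called the completion of $\Gamma$ on $G$. On a tree, it is the variogram of a Gaussian vector with independent increments along the edges.

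### 2.3 Approximation error

Let $\mathcal M_d(K)$ be the set of matrices in $\mathcal D_d$ that are Markov to some graph with at most $Kd$ edges.

**Definition 2.1.** For $2\le s\le d$ and $K\ge1$, put

$$
\Delta_s(\Gamma',\Gamma)=\max_{1\le|A|\le s}\ \sup_{z\in\mathbb R^A}\left|\log\frac{\Lambda_A^c(z;\Gamma')}{\Lambda_A^c(z;\Gamma)}\right|,
\qquad
R(d,K,s)=\sup_{\Gamma\in\mathcal D_d}\ \inf_{\Gamma'\in\mathcal M_d(K)}\Delta_s(\Gamma',\Gamma).
$$

Both the graph and the parameters of the approximation may depend on $\Gamma$. We also use the relative error of the variogram,

$$
\delta(\Gamma',\Gamma)=\max_{i<j}\big|\Gamma'_{ij}/\Gamma_{ij}-1\big| .
$$

## 3 Stability of the exponent function

We start with two comparison inequalities. The first is known (Corradini and Strokorb, 2024), and the second is an analogue of the normal comparison lemma (Leadbetter et al., 1983). Both follow from one Gaussian interpolation.

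**Lemma 3.1.** Let $\Gamma,\Gamma'\in\overline{\mathcal D}_d$.

1. If $\Gamma\le\Gamma'$ entrywise, then $\Lambda^c(z;\Gamma)\le\Lambda^c(z;\Gamma')$ for all $z$.
2. We have $|\vartheta(\Gamma')-\vartheta(\Gamma)|\le\sum_{i<j}|\chi_{ij}(\Gamma')-\chi_{ij}(\Gamma)|$.

The second bound loses a factor of order $d^2$ over the largest pairwise error. For relative errors the loss is only logarithmic.

**Proposition 3.2.** Let $\Gamma,\Gamma'\in\overline{\mathcal D}_d$ satisfy $\delta(\Gamma',\Gamma)\le\varepsilon\le1/2$. Then, for all non-empty $A\subseteq V$ and $z\in\mathbb R^A$,

$$
\vartheta_A(\Gamma)^{-\varepsilon}\ \le\ \frac{\Lambda_A^c(z;\Gamma')}{\Lambda_A^c(z;\Gamma)}\ \le\ \vartheta_A(\Gamma)^{\varepsilon}.
$$

In particular, $\Delta_s(\Gamma',\Gamma)\le\varepsilon\log s$.

For $z=\mathbf 0$, expression (2) is the Wills functional of a finite point set, whose behavior under contractions and dilations is studied by Mourtada (2023). The proposition covers all thresholds $z$, with a bound that involves only the extremal coefficient.

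**Example 3.3.** Let $V=\{-1,1\}^k$ and let $\Gamma$ be $\gamma$ times the Hamming distance. The maximum in (2) factorizes over the $k$ coordinates, so

$$
\vartheta(\Gamma)=\{2\Phi(\sqrt\gamma/2)\}^k .
$$

For fixed $\gamma$, multiplying $\Gamma$ by $1+\varepsilon$ changes $\log\vartheta$ by an amount of order $\varepsilon k$. The logarithmic factor in Proposition 3.2 is therefore needed.

## 4 Sparse matrix completions

### 4.1 Greedy completion

**Definition 4.1.** Let $\Gamma\in\mathcal D_d$ and $\varepsilon>0$. The *greedy completion* with tolerance $\varepsilon$ starts from a minimum spanning tree $G$ for the weights $\Gamma_{ij}$. As long as $\delta(\Gamma^G,\Gamma)>\varepsilon$, it adds to $G$ a pair at which this relative error is attained.

The initial tree is the one used by Engelke and Volgushev (2022), and forward selection of edges goes back to Dempster (1972). The number of steps is governed by

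$$
\kappa(\Gamma)=\frac1{d-1}\sum_{i<j}|\Theta_{ij}|\,\Gamma_{ij}.
$$

Since $-\sum_{i<j}\Theta_{ij}\Gamma_{ij}=d-1$, we have $\kappa(\Gamma)\ge1$, with equality exactly when $\Theta$ is a graph Laplacian.

**Proposition 4.2.** For $\Gamma\in\mathcal D_d$ and $0<\varepsilon\le1$, the greedy completion stops at a graph with at most

$$
16\,(d-1)\,\frac{\log\{1+\kappa(\Gamma)\varepsilon\}}{\varepsilon^2}
$$

edges.

The proof plays the progress of one step against the remaining gap in log-determinant. This pattern is borrowed from the analysis of minimum volume ellipsoids (Khachiyan, 1996; Kumar and Yıldırım, 2005).

For a Laplacian precision matrix the bound is at most $16(d-1)/\varepsilon$, although the precision matrix of the completion need not be a Laplacian.

### 4.2 General variogram matrices

The dependence on $\kappa$ can be removed by a small perturbation of $\Gamma$. The following optimization problem is a weighted form of the dual of the graphical lasso (Banerjee et al., 2008).

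**Lemma 4.3.** Let $\Gamma\in\overline{\mathcal D}_d$ and $0<\varepsilon<1$. The function $\det\Sigma(\Gamma')$ attains its maximum over $\{\Gamma'\in\overline{\mathcal D}_d:\delta(\Gamma',\Gamma)\le\varepsilon\}$ at a matrix $\Gamma^*\in\mathcal D_d$ with $\kappa(\Gamma^*)\le1+1/\varepsilon$.

Applying the greedy completion to $\Gamma^*$ gives the upper bound in (1).

**Theorem 4.4.** For every $\Gamma\in\overline{\mathcal D}_d$ and $0<\varepsilon\le1/2$, there is a matrix $\Gamma'\in\mathcal D_d$, Markov to a graph with at most $71(d-1)/\varepsilon^2$ edges, such that

$$
\delta(\Gamma',\Gamma)\le\varepsilon
\qquad\text{and}\qquad
\Delta_s(\Gamma',\Gamma)\le\varepsilon\log s\quad\text{for all }2\le s\le d .
$$

Moreover, $R(d,K,s)\le17\log s/\sqrt K$ for all $K\ge1$.

The theorem requires no condition on the signs of $\Theta$, on its eigenvalues, or on the strength of dependence. It also covers singular matrices, such as empirical variograms computed from fewer than $d$ extreme observations.

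## 5 Limits of sparse approximation

Theorem 4.4 controls the joint tail through the largest pairwise error. One might hope to do better with a model whose pairwise errors cancel within large sets of variables. The next result shows that, in the worst case, this can gain at most a factor $\log K$.

**Theorem 5.1.** There are absolute constants $c>0$ and $d_0$ with the following property. For $d\ge d_0$, $2\le K\le d^{1/10}$ and $2\le s\le d$, there is $\Gamma\in\mathcal D_d$ such that every $\Gamma'\in\mathcal M_d(K)$ satisfies

$$
\max_{1\le|A|\le s}\left|\log\frac{\vartheta_A(\Gamma')}{\vartheta_A(\Gamma)}\right|\ \ge\ \frac c{\sqrt K}\min\Big\{\log s,\frac{\log d}{\log K}\Big\}.
$$

Equal thresholds thus already give the lower bound in (1). The proof is a counting argument in the spirit of Larsen and Nelson (2017), who encode subsets in the pairwise distances of a point set. Here the encoded information must produce differences in $\log\vartheta_A$ that are about $\log|A|$ times larger than those visible in a single pair. We achieve this by hiding many perturbed copies of Example 3.3 in one variogram.

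### 5.1 Perturbed cubes

For a real array $\beta=(\beta_{\sigma a})$ indexed by $\sigma\in\{-1,1\}^k$ and $a=1,\dots,k$, define a variogram on $\{-1,1\}^k$ by

$$
H(\beta)_{\sigma\tau}=\frac12\sum_{a=1}^k(\sigma_a\beta_{\sigma a}-\tau_a\beta_{\tau a})^2+\frac k{50},\qquad\sigma\ne\tau .
\tag{3}
$$

Write $H(b)$ if all entries of $\beta$ equal $b$. Moving corners of the cube outwards increases the extremal coefficient, however the displacements are arranged.

**Lemma 5.2.** For every $k\ge1$ there is $b\in(0,1)$ with the following property. Let $0<\eta\le1/5$. If a fraction $\alpha$ of the entries of $\beta$ equal $b+\eta$ and the others equal $b$, then

$$
\log\vartheta(H(\beta))-\log\vartheta(H(b))\ge\alpha\eta k/5 .
$$

### 5.2 Counting joint tails

In the construction, each vertex receives a word of length $k$ and, at each position of the word, a list of $t$ further symbols. A set of vertices whose words use two symbols at each position forms a cube. The lists determine which of its corners are displaced.

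**Proposition 5.3.** There is an absolute constant $t_0$ such that the following holds for all integers $t\ge t_0$, $k\ge1$ and $d\ge(8t^3)^{3k}$. There is a family of at least $\tfrac12d^{\,dt/16}$ matrices in $\mathcal D_d$ such that, for any two distinct members $\Gamma,\Gamma'$, some set $A$ with $|A|=2^k$ satisfies

$$
\big|\log\vartheta_A(\Gamma')-\log\vartheta_A(\Gamma)\big|\ge\frac{k}{500\sqrt t}.
$$

Sparse models are less numerous, even though their parameters are unrestricted real numbers.

**Lemma 5.4.** Let $d\ge6$ and $1\le m\le\binom d2$. Consider a family of matrices in $\mathcal D_d$, each Markov to some graph with at most $m$ edges. If any two members differ by at least $d^{-3}$ in some extremal correlation, then the family has at most $d^{9m}$ members.

Theorem 5.1 follows by taking $t$ to be a large multiple of $K$.

## 6 Model assessment

Taking $s=d$ in (1) locates the number of edges at which graphical models can approximate the whole Hüsler–Reiss family.

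**Corollary 6.1.** Let $K_d\ge2$. As $d\to\infty$,

$$
R(d,K_d,d)\longrightarrow
\begin{cases}
0,&\text{if }K_d/(\log d)^2\to\infty,\\
\infty,&\text{if }K_d\,(\log\log d)^2/(\log d)^2\to0 .
\end{cases}
$$

By homogeneity of $\Lambda^c$, the Kolmogorov distance between two max-stable distribution functions $\exp(-\Lambda^c)$ equals $\sup_{x>0}\{e^{-x}-\exp(-xe^{\Delta_d})\}$. The worst-case Kolmogorov error therefore tends to $0$ in the first regime and to $1$ in the second.

Extremal correlations behave differently, since $|\chi_{ij}(\Gamma')-\chi_{ij}(\Gamma)|\le2\Delta_2(\Gamma',\Gamma)$. Applying Theorem 4.4 to the matrices of Theorem 5.1 gives the following contrast.

**Corollary 6.2.** Let $K_d\to\infty$ with $K_d=o\{(\log d/\log\log d)^2\}$. There are $\Gamma_d\in\mathcal D_d$ such that

$$
\inf_{\Gamma'\in\mathcal M_d(K_d)}\max_{i<j}|\chi_{ij}(\Gamma')-\chi_{ij}(\Gamma_d)|\to0,
\qquad
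\inf_{\Gamma'\in\mathcal M_d(K_d)}\max_{A}\left|\log\frac{\vartheta_A(\Gamma')}{\vartheta_A(\Gamma_d)}\right|\to\infty .
$$

A plot of extremal correlations can thus be asymptotically perfect at a level of sparsity where no Hüsler–Reiss model captures the joint tail. A pairwise diagnostic does give a guarantee if it is read on the relative variogram scale: by Proposition 3.2, it suffices that $\delta(\Gamma',\Gamma)\log d$ is small.

The results extend to estimated variograms without any sparsity assumption. Suppose that $\widehat\Gamma\in\overline{\mathcal D}_d$ satisfies $\delta(\widehat\Gamma,\Gamma)\le\varepsilon\le1/6$. Applying Theorem 4.4 to $\widehat\Gamma$ yields a model with at most $71d/\varepsilon^2$ edges and $\Delta_s(\Gamma',\Gamma)\le3\varepsilon\log s$.

These statements concern large dimensions, and the constants have not been optimized. We have not closed the gap of at most $\log K$ in (1) for $s>d^{1/\log K}$. We also do not know whether the perturbation in Lemma 4.3 can be avoided, that is, whether the completion of $\Gamma$ itself on a suitable graph always attains the upper bound.

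---

# SUPPLEMENTARY MATERIAL

## S.1 Background

### S.1.1 Three classical inequalities

If $Z$ is a standard normal vector and $f=f(Z)$ is a Lipschitz function of it, the logarithmic Sobolev inequality (Gross, 1975) states that

$$
\mathbb E[fe^f]-\mathbb E[e^f]\log\mathbb E[e^f]\le\tfrac12\mathbb E\big[\|\nabla f\|^2e^f\big].
\tag{S.1}
$$

Given $N\ge m$ real polynomials of degree at most $D$ in $m$ variables, the number of sign vectors in $\{-1,1\}^N$ that they attain is at most $(4eDN/m)^m$ (Warren, 1968, Theorem 3).

A binomial variable $B$ with mean $\mu$ satisfies $\mathbb P(B=0)\le e^{-\mu}$ and, by Chernoff's bound, $\mathbb P(B\ge2\mu)\le e^{-\mu/3}$.

### S.1.2 Log-determinants

Put $n=d-1$ and $L(\Gamma)=\log\det\Sigma(\Gamma)$. The increments of $W$ along any two spanning trees of $V$ are related by a linear map of determinant $\pm1$. Hence $L(\Gamma)$ is the log-determinant of the covariance matrix of the increments along any spanning tree.

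Let $\Gamma\in\mathcal D_d$ have precision matrix $\Theta$, and let $\Gamma'\in\overline{\mathcal D}_d$. Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $\Sigma(\Gamma)^{-1}\Sigma(\Gamma')$. Since $\Theta$ has zero row sums,

$$
\langle\Theta,\Gamma'\rangle:=-\sum_{i<j}\Theta_{ij}\Gamma'_{ij}=\operatorname{tr}\{\Sigma(\Gamma)^{-1}\Sigma(\Gamma')\}=\sum_l\lambda_l .
\tag{S.2}
$$

In particular, $\langle\Theta,\Gamma\rangle=n$ and $\partial L/\partial\Gamma_{ij}=-\Theta_{ij}$ for $i<j$.

If $\Gamma'\in\mathcal D_d$, concavity of the logarithm gives

$$
L(\Gamma')-L(\Gamma)=\sum_l\log\lambda_l\le n\log\{\langle\Theta,\Gamma'\rangle/n\}.
\tag{S.3}
$$

Each ratio $\Gamma'_{ij}/\Gamma_{ij}$ has the form $v^\top\Sigma(\Gamma')v/v^\top\Sigma(\Gamma)v$, so it lies between the smallest and the largest $\lambda_l$. The function $\varphi(x)=x-1-\log x$ is convex and non-negative. Therefore, if $\langle\Theta,\Gamma'\rangle=n$, then

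$$
L(\Gamma)-L(\Gamma')=\sum_l\varphi(\lambda_l)\ge\varphi(\Gamma'_{ij}/\Gamma_{ij})\qquad\text{for all }i\ne j .
\tag{S.4}
$$

## S.2 Proofs

### S.2.1 Proofs of the stability results

**Proof of Lemma 3.1.** For $\alpha>1$ let $F(w)=(\sum_le^{\alpha w_l})^{1/\alpha}$. The identity $F(w+u\mathbf 1)=e^uF(w)$ gives $\sum_j\partial_{ij}F=\partial_iF$. For $i\ne j$,

$$
-\partial_{ij}F(w)=(\alpha-1)e^{\alpha(w_i+w_j)}\Big(\sum_le^{\alpha w_l}\Big)^{1/\alpha-2}\ge0 .
\tag{S.5}
$$

Let $C$ and $C'$ be covariance matrices with variograms $\Gamma$ and $\Gamma'$. Let $X^u$ be Gaussian with covariance $C^u=(1-u)C+uC'$ and mean $-\frac12\operatorname{diag}(C^u)-z$. Gaussian integration by parts yields

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm du}\mathbb EF(X^u)
&=\frac12\sum_{i,j}(C'-C)_{ij}\,\mathbb E\,\partial_{ij}F(X^u)-\frac12\sum_i(C'-C)_{ii}\,\mathbb E\,\partial_iF(X^u)\\
&=\frac12\sum_{i<j}(\Gamma'_{ij}-\Gamma_{ij})\,\mathbb E[-\partial_{ij}F(X^u)].
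\end{aligned}
$$

Integrating over $[0,1]$ and letting $\alpha\to\infty$ proves the first claim, by dominated convergence.

For the second claim take $z=\mathbf 0$, and let $F_{ij}$ be the same function of the two coordinates $w_i,w_j$ only. The exponent in (S.5) is negative, so $0\le-\partial_{ij}F\le-\partial_{ij}F_{ij}$. Applying the displayed identity to $F$ and to each $F_{ij}$ gives

$$
|\mathbb EF(X^1)-\mathbb EF(X^0)|\le\sum_{i<j}|\mathbb EF_{ij}(X^1)-\mathbb EF_{ij}(X^0)| .
$$

Now let $\alpha\to\infty$. ∎

**Proof of Proposition 3.2.** We may assume $A=V$. Write $\Gamma_{ij}=\|p_i-p_j\|^2$, let $Z$ be standard normal, and for $r>0$ put

$$
f=\max_i\big\{r\langle p_i,Z\rangle-\tfrac12r^2\|p_i\|^2-z_i\big\},\qquad \ell(r)=\mathbb Ee^f=\Lambda^c(z;r^2\Gamma).
$$

The maximizing index $I$ is almost surely unique, and $\nabla f=rp_I$. Differentiating under the expectation and using (S.1),

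$$
r\ell'(r)=\mathbb E\big[\big(f+z_I-\tfrac12\|\nabla f\|^2\big)e^f\big]\le\ell\log\ell+\mathbb E[z_Ie^f].
$$

By Jensen's inequality for the probability measure with density $e^f/\ell$,

$$
r(\log\ell)'(r)\le\log\mathbb Ee^{f+z_I}\le\log\vartheta(r^2\Gamma).
\tag{S.6}
$$

For $z=\mathbf 0$, this shows that $r^{-1}\log\vartheta(r^2\Gamma)$ is non-increasing. For general $z$, it follows that $(\log\ell)'(r)\le\log\vartheta(\Gamma)$ when $r\ge1$. When $r\le1$, (S.6) and Lemma 3.1 give $(\log\ell)'(r)\le r^{-1}\log\vartheta(\Gamma)$. Hence

$$
\log\frac{\ell(\sqrt{1+\varepsilon})}{\ell(1)}\le\frac\varepsilon2\log\vartheta(\Gamma),
\qquad
\log\frac{\ell(1)}{\ell(\sqrt{1-\varepsilon})}\le-\frac{\log(1-\varepsilon)}2\log\vartheta(\Gamma)\le\varepsilon\log\vartheta(\Gamma).
$$

By Lemma 3.1, $\Lambda^c(z;\Gamma')$ lies between $\ell(\sqrt{1-\varepsilon})$ and $\ell(\sqrt{1+\varepsilon})$. ∎

### S.2.2 Proofs of the completion results

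We first bound the log-determinant of the initial tree model. The comparison matrix in the proof is the one behind the tree volume bound of Feige (2000).

**Lemma S.1.** If $T$ is a minimum spanning tree for $\Gamma\in\mathcal D_d$, then $L(\Gamma^T)-L(\Gamma)\le n\log\{2\kappa(\Gamma)\}$.

*Proof.* Label the vertices in the order in which Prim's algorithm adds them. The edge weights of every minimum spanning tree are then

$$
w_l=\min\{\Gamma_{ij}:i<l\le j\},\qquad l=2,\dots,d,
$$

so that $L(\Gamma^T)=\sum_{l\ge2}\log w_l$. For $i<j$ put $U_{ij}=U_{ji}=\max_{i<l\le j}w_l$, and put $U_{ii}=0$. Then $U\le\Gamma$ entrywise.

Set $w_1=\max_{l\ge2}w_l$, and for $0\le r<w_1$ let $a(i,r)=\max\{l\le i:w_l>r\}$. With independent standard Brownian motions $B_1,\dots,B_d$, define

$$
W_i=\frac1{\sqrt2}\sum_{l\le i}\int_0^{w_1}\mathbf 1\{a(i,r)=l\}\,\mathrm dB_l(r).
$$

Since $a(i,r)\ne a(j,r)$ exactly when $r<U_{ij}$, the variogram of $W$ is $U$.

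The variable $W_l$ contains the term $B_l(w_l)/\sqrt2$, which is independent of its other terms and of $W_1,\dots,W_{l-1}$. The conditional variance of $W_l-W_1$ given the earlier increments is thus at least $w_l/2$. It follows that $U\in\mathcal D_d$ and $L(U)\ge L(\Gamma^T)-n\log2$.

Finally, $0\le U\le\Gamma$ implies $\langle\Theta,U\rangle\le n\kappa(\Gamma)$, so (S.3) gives $L(U)-L(\Gamma)\le n\log\kappa(\Gamma)$. ∎

**Proof of Proposition 4.2.** Each step adds a new edge, because the completion is exact on the existing ones. Let $G_0,\dots,G_N$ be the graphs produced, and write

$$
\kappa=\kappa(\Gamma),\qquad\delta_r=\delta(\Gamma^{G_r},\Gamma),\qquad x_r=\{L(\Gamma^{G_r})-L(\Gamma)\}/n .
$$

Let $\Theta_r$ be the precision matrix of $\Gamma^{G_r}$. Its off-diagonal entries vanish outside $G_r$, and the matrices $\Gamma$, $\Gamma^{G_r}$ and $\Gamma^{G_{r+1}}$ agree on $G_r$. Therefore

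$$
\langle\Theta_r,\Gamma\rangle=n\quad(r\le N),\qquad \langle\Theta_r,\Gamma^{G_{r+1}}\rangle=n\quad(r<N).
$$

By (S.4), $x_r\ge0$ for all $r$. By Lemma S.1, $x_0\le\log(1+2\kappa)$.

At the pair added to $G_r$, the ratio of $\Gamma^{G_{r+1}}$ to $\Gamma^{G_r}$ is $1/(1\pm\delta_r)$. Hence (S.4) gives

$$
n(x_r-x_{r+1})\ge\varphi\Big(\frac1{1\pm\delta_r}\Big)=\int_0^{\delta_r}\frac{u\,\mathrm du}{(1\pm u)^2}\ge\rho(\delta_r),
\qquad\rho(u):=\frac{u^2}{2(1+u)^2}.
\tag{S.7}
$$

On the other hand, $\langle\Theta,\Gamma^{G_r}\rangle\le n(1+\kappa\delta_r)$, so (S.3) gives $x_r\le\log(1+\kappa\delta_r)$. For $r<N$ we conclude that

$$
\delta_r\ge h(x_r),\qquad h(x):=\max\{\varepsilon,(e^x-1)/\kappa\}.
$$

The function $\rho\circ h$ is non-decreasing. By (S.7), the integral of $1/(\rho\circ h)$ over $[x_{r+1},x_r]$ is therefore at least $1/n$. Summing over $r$ and substituting $x=\log(1+\kappa u)$,

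$$
\frac Nn\le\int_0^{\log(1+2\kappa)}\frac{\mathrm dx}{\rho(h(x))}
=\frac{\log(1+\kappa\varepsilon)}{\rho(\varepsilon)}+\int_\varepsilon^2\frac{\kappa}{1+\kappa u}\,\frac{\mathrm du}{\rho(u)} .
$$

For $u\ge\varepsilon$ we have $\kappa/(1+\kappa u)\le\varepsilon^{-1}\log(1+\kappa\varepsilon)$. Evaluating the remaining integral yields

$$
\frac Nn\le\frac{\log(1+\kappa\varepsilon)}{\varepsilon^2}\Big(4+7\varepsilon+4\varepsilon\log\frac2\varepsilon\Big)\le14\,\frac{\log(1+\kappa\varepsilon)}{\varepsilon^2}.
$$

The initial tree contributes a further $n\le2n\varepsilon^{-2}\log(1+\kappa\varepsilon)$ edges. ∎

**Proof of Lemma 4.3.** The feasible set is compact. It meets $\mathcal D_d$, since we may add a small positive constant to all off-diagonal entries of $\Gamma$. A maximizer $\Gamma^*$ thus exists and lies in $\mathcal D_d$. Let $\Theta^*$ be its precision matrix.

The set $\mathcal D_d$ is open among symmetric matrices with zero diagonal, and $\partial L/\partial\Gamma_{ij}=-\Theta^*_{ij}$ at $\Gamma^*$. Optimality forces $\Gamma^*_{ij}=(1+\varepsilon)\Gamma_{ij}$ if $\Theta^*_{ij}<0$, and $\Gamma^*_{ij}=(1-\varepsilon)\Gamma_{ij}$ if $\Theta^*_{ij}>0$. Since $\langle\Theta^*,\Gamma\rangle\ge0$ by (S.2),

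$$
n=\langle\Theta^*,\Gamma^*\rangle=\langle\Theta^*,\Gamma\rangle+\varepsilon\sum_{i<j}|\Theta^*_{ij}|\Gamma_{ij}\ge\frac{\varepsilon}{1+\varepsilon}\,n\,\kappa(\Gamma^*).\qquad∎
$$

**Proof of Theorem 4.4.** Apply Lemma 4.3 with $\varepsilon/3$, and let $\Gamma'$ be the greedy completion of $\Gamma^*$ with tolerance $\varepsilon/2$. Then

$$
\delta(\Gamma',\Gamma)\le(1+\varepsilon/3)(1+\varepsilon/2)-1\le\varepsilon .
$$

Since $\kappa(\Gamma^*)\varepsilon/2\le2$, Proposition 4.2 bounds the number of edges by $64n\varepsilon^{-2}\log3\le71n/\varepsilon^2$. The bound on $\Delta_s$ is Proposition 3.2.

For $K\ge284$, the bound on $R$ follows by taking $\varepsilon=\sqrt{71/K}$. For $1\le K<284$, note that every exponent function lies between $\max_{i\in A}e^{-z_i}$ and $|A|\max_{i\in A}e^{-z_i}$. Any tree model then has $\Delta_s\le\log s\le17\log s/\sqrt K$. ∎

### S.2.3 Proof of Lemma 5.2

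Let $Z_a$ and $N_\sigma$ be independent standard normal variables, and put

$$
f_\sigma(\beta)=\sum_{a=1}^k\Big(\frac{\sigma_a\beta_{\sigma a}Z_a}{\sqrt2}-\frac{\beta_{\sigma a}^2}4\Big)+\frac{\sqrt k}{10}N_\sigma-\frac k{200}.
$$

By (2) and (3), $\vartheta(H(\beta))=\mathbb E\max_\sigma e^{f_\sigma(\beta)}$. The maximizer is almost surely unique, so $g(b)=\log\vartheta(H(b))$ is differentiable by dominated convergence.

Bounding a maximum by an $\ell^{10}$-norm and using Jensen's inequality,

$$
g(0)\le\frac1{10}\log\Big(2^k\,\mathbb Ee^{10f_\sigma(0)}\Big)=k\Big(\frac{\log2}{10}+\frac9{200}\Big)\le0.12\,k .
$$

The matrix $H(1)$ dominates twice the Hamming distance. Lemma 3.1 and Example 3.3 give

$$
g(1)\ge k\log\{2\Phi(1/\sqrt2)\}\ge0.4\,k .
$$

By the mean value theorem there is $b\in(0,1)$ with $g'(b)\ge k/4$.

Let $I$ maximize $f_\sigma(b)$, and let $\widetilde{\mathbb P}$ be the probability measure with density $e^{f_I(b)-g(b)}$. The model with constant array $b$ is invariant under signed permutations of the $k$ coordinates, and these act transitively on the pairs $(\sigma,a)$. Hence $\widetilde{\mathbb P}(I=\sigma)=2^{-k}$, and

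$$
\mu=\widetilde{\mathbb E}\Big[\mathbf 1\{I=\sigma\}\Big(\frac{\sigma_aZ_a}{\sqrt2}-\frac b2\Big)\Big]
$$

does not depend on $(\sigma,a)$. Differentiating under the expectation shows that $g'(b)=k2^k\mu$.

Now write $\xi_{\sigma a}=\beta_{\sigma a}-b\in\{0,\eta\}$, so that

$$
f_\sigma(\beta)-f_\sigma(b)=\sum_a\xi_{\sigma a}\Big(\frac{\sigma_aZ_a}{\sqrt2}-\frac b2\Big)-\frac14\sum_a\xi_{\sigma a}^2 .
$$

Using $\max_\sigma f_\sigma(\beta)\ge f_I(\beta)$ and Jensen's inequality,

$$
\log\vartheta(H(\beta))-g(b)\ \ge\ \widetilde{\mathbb E}[f_I(\beta)-f_I(b)]\ =\ \alpha\eta\,g'(b)-\frac{\alpha\eta^2k}4\ \ge\ \frac{\alpha\eta k}{4}(1-\eta)\ \ge\ \frac{\alpha\eta k}5.\qquad∎
$$

### S.2.4 Proof of Proposition 5.3

Throughout, $t\ge t_0$ is large enough for the stated inequalities, and $t_0$ does not depend on $k$ or $d$. Let $b$ be as in Lemma 5.2, and put

$$
q=\lfloor d^{1/(3k)}\rfloor,\qquad p=\frac t{q-1},\qquad\eta=\frac1{10\sqrt t}.
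$$

Then $q\ge8t^3$, and consequently

$$
q^{3k}\le d\le q^{4k},\qquad q^{-1}\le p\le q^{-2/3},\qquad pt\le q^{-1/3}.
\tag{S.8}
$$

*Step 1: Configurations.* Write $[q]=\{1,\dots,q\}$. Assign to each vertex $i$ a word $x_i\in[q]^k$, so that every word is used between $d/(2q^k)$ and $2d/q^k$ times. The words stay fixed.

A *configuration* $S$ consists of sets $S_{ia}\subseteq[q]\setminus\{x_{ia}\}$ of size $t$, for $i\in V$ and $a=1,\dots,k$. We identify it with the set of the $dkt$ triples $(i,a,u)$ with $u\in S_{ia}$. With $e_u$ denoting the unit vectors of $\mathbb R^q$, define

$$
v_{ia}=(b+\eta)\,e_{x_{ia}}+\eta\sum_{u\in S_{ia}}e_u,
\qquad
\Gamma^S_{ij}=\sum_{a=1}^k\|v_{ia}-v_{ja}\|^2+\eta^2\quad(i\ne j).
$$

The added constant ensures that $\Gamma^S\in\mathcal D_d$.

Call two words *opposite* if they differ at every position. For opposite words $x,y$, let $J_S(x,y)$ be the set of vertices $i$ with $x_i=x$ and $y_a\in S_{ia}$ for all $a$. We call $S$ *admissible* if

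- (a) $\sum_a|S_{ia}\cap S_{ja}|\le30k$ for all $i\ne j$;
- (b) $1\le|J_S(x,y)|\le4d(p/q)^k$ for all opposite words $x,y$.

*Step 2: A large family.* Choose the sets $S_{ia}$ independently and uniformly. Any $r$ given triples then belong to $S$ with probability at most $p^r$.

Conditionally on the sets of vertex $i$, condition (a) fails for a given $j$ with probability at most

$$
\binom{kt}{30k}p^{30k}\le\Big(\frac{ept}{30}\Big)^{30k}\le q^{-10k}.
$$

There are at most $q^{8k}$ pairs, so (a) fails with probability at most $1/4$.

The variable $|J_S(x,y)|$ is binomial. By (S.8), its mean lies between $q^k/2$ and $2d(p/q)^k$. Hence (b) fails with probability at most $2q^{2k}e^{-q^k/6}\le1/4$. At least half of all configurations are therefore admissible.

For a fixed configuration $S'$,

$$
\mathbb P\big(|S\cap S'|\ge dkt/2\big)\le2^{dkt}p^{dkt/2}\le(2q^{-1/3})^{dkt}\le q^{-dkt/4}\le d^{-dt/16}.
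$$

Take a maximal family of admissible configurations in which any two share fewer than $dkt/2$ triples. Every admissible configuration shares at least $dkt/2$ triples with some member, so the family has at least $\frac12d^{\,dt/16}$ members. Fix two distinct members $S$ and $S'$.

*Step 3: Choice of a cube.* For each $a$, independently, choose an ordered pair $(u_a^{+1},u_a^{-1})$ of distinct symbols uniformly at random. For $\sigma\in\{-1,1\}^k$ let $x^\sigma=(u_a^{\sigma_a})_{a\le k}$, and choose $i(\sigma)$ uniformly from $J_S(x^\sigma,x^{-\sigma})$. The vertices $i(\sigma)$ have distinct words, so they form a set $A$ of size $2^k$.

Fix $\sigma$. The pair $(x^\sigma,x^{-\sigma})$ is uniform over the $q^k(q-1)^k$ ordered pairs of opposite words. There are $dt^k$ pairs $(i,y)$ with $y\in\prod_aS_{ia}$. By (b), each of them equals $(i(\sigma),x^{-\sigma})$ with probability at least

$$
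\frac1{q^k(q-1)^k}\cdot\frac{1}{4d(p/q)^k}=\frac1{4dt^k}.
$$

Under the uniform distribution on these pairs, the expected fraction of positions $a$ with $y_a\notin S'_{ia}$ is $|S\setminus S'|/(dkt)>1/2$. Under our random choice it is thus at least $1/8$.

Averaging over $\sigma$, we can fix an outcome such that

- $u_a^{-\sigma_a}\in S_{i(\sigma)a}$ for all pairs $(\sigma,a)$;
- $u_a^{-\sigma_a}\notin S'_{i(\sigma)a}$ for a fraction $\alpha\ge1/8$ of these pairs.

*Step 4: The variograms on the cube.* Let $T$ be either $S$ or $S'$. Put

$$
h_{\sigma a}=\mathbf 1\{u_a^{-\sigma_a}\in T_{i(\sigma)a}\},\qquad
\beta^T_{\sigma a}=b+\eta-\eta h_{\sigma a},\qquad
T^\circ_{\sigma a}=T_{i(\sigma)a}\setminus\{u_a^{+1},u_a^{-1}\}.
$$

The vector $v_{i(\sigma)a}$ for the configuration $T$ splits into three orthogonal parts:

- its component along $(e_{u_a^{+1}}-e_{u_a^{-1}})/\sqrt2$ is $\sigma_a\beta^T_{\sigma a}/\sqrt2$;
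- its component along $(e_{u_a^{+1}}+e_{u_a^{-1}})/\sqrt2$ is $(b+\eta+\eta h_{\sigma a})/\sqrt2$;
- the remainder is $\eta$ times the indicator of $T^\circ_{\sigma a}$, a set of size $t-h_{\sigma a}$.

Since $2\eta^2tk=k/50$, comparison with (3) gives, for $\sigma\ne\tau$,

$$
\Gamma^T_{i(\sigma)i(\tau)}-H(\beta^T)_{\sigma\tau}
=\eta^2\Big[1+\sum_a\Big\{\tfrac12(h_{\sigma a}-h_{\tau a})^2-h_{\sigma a}-h_{\tau a}-2|T^\circ_{\sigma a}\cap T^\circ_{\tau a}|\Big\}\Big].
$$

By (a), the right-hand side has absolute value at most $62k\eta^2=(31/t)(k/50)$, which is at most $(31/t)H(\beta^T)_{\sigma\tau}$. Proposition 3.2 then yields

$$
\big|\log\vartheta_A(\Gamma^T)-\log\vartheta(H(\beta^T))\big|\le\frac{31k\log2}t .
$$

By Step 3, all entries of $\beta^S$ equal $b$. A fraction $\alpha\ge1/8$ of the entries of $\beta^{S'}$ equal $b+\eta$, and the others equal $b$. Lemma 5.2 now gives

$$
\log\vartheta_A(\Gamma^{S'})-\log\vartheta_A(\Gamma^S)\ge\frac k{400\sqrt t}-\frac{62k\log2}t\ge\frac k{500\sqrt t}.\qquad∎
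$$

### S.2.5 Proofs of Lemma 5.4 and Theorem 5.1

**Proof of Lemma 5.4.** It suffices to treat finite families. Choose $\gamma\in(0,1)$ so that none of the levels $(l-\gamma)/(2d^3)$, $l=1,\dots,2d^3$, is an extremal correlation of a member. Let $\tau_l$ be the variogram value that corresponds to the $l$th level. Any two members then differ in the sign of some $\Gamma_{ij}-\tau_l$, and none of these signs is zero.

Fix a graph with exactly $m$ edges. For a member that is Markov to this graph, the entries of $P=\Sigma(\Gamma)^{-1}$ are linear in the $m$ edge entries of $\Theta$, and $\det P>0$. By Cramer's rule, $(\Gamma_{ij}-\tau_l)\det P$ is a polynomial of degree at most $d$ in these $m$ variables.

The number of such polynomials lies between $m$ and $d^5$. By Warren's bound, at most $(4ed^6)^m$ members are Markov to the graph. Every graph with at most $m$ edges is contained in one with exactly $m$ edges, and there are at most $(d^2/2)^m$ of those. The family therefore has at most $(2ed^8)^m\le d^{9m}$ members. ∎

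**Proof of Theorem 5.1.** Let $t=\lceil\max\{t_0,160K\}\rceil$. Since $K\le d^{1/10}$, we have $(8t^3)^3\le d$ once $d_0$ is large enough. Hence

$$
k=\Big\lfloor\min\Big\{\frac{\log s}{\log2},\ \frac{\log d}{3\log(8t^3)}\Big\}\Big\rfloor\ge1 .
$$

Let $\mathcal F$ be the family from Proposition 5.3, and put $\zeta=k/(500\sqrt t)$. For large $d_0$ we also have $\zeta\ge1/d$ and $Kd\le\binom d2$.

Suppose that every $\Gamma\in\mathcal F$ has an approximation in $\mathcal M_d(K)$ that reproduces $\log\vartheta_A(\Gamma)$ up to $\zeta/4$ for all $|A|\le s$. As $2^k\le s$, the approximations of two distinct members differ by at least $\zeta/2$ in some $\log\vartheta_A$. Extremal coefficients are at least one, so they also differ by at least $\zeta/2$ in $\vartheta_A$.

By the second part of Lemma 3.1, they then differ by at least $\zeta/d^2\ge d^{-3}$ in some extremal correlation. Lemma 5.4 with $m=\lfloor Kd\rfloor$ gives

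$$
\tfrac12d^{10Kd}\le\tfrac12d^{\,dt/16}\le|\mathcal F|\le d^{9Kd},
$$

which is a contradiction.

For some $\Gamma\in\mathcal F$, every model in $\mathcal M_d(K)$ thus has error greater than $\zeta/4=k/(2000\sqrt t)$. Finally, $t$ is at most an absolute constant times $K$, and $k$ is at least half of the minimum in its definition. Therefore

$$
\frac\zeta4\ge\frac c{\sqrt K}\min\Big\{\log s,\frac{\log d}{\log K}\Big\}
$$

for an absolute constant $c>0$. ∎
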